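\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{A Short Contraction Proof for Moment Matching in Automatic Projection Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The automatic projection filter positions its quadrature nodes with an approximate moment-matching map. The convergence theorem of Emzir, Zhao, Cheded, and S\"arkk\"a states that this map is a contraction once there are enough nodes. In this paper, we prove the theorem in a few lines, by applying the quadrature error bound to the difference of two integrands that have the same integral. The proof estimates neither the Jacobian of the map nor the Fisher matrix, and it bounds the contraction factor by a multiple of the quadrature error. It reads the theorem's differentiability hypothesis in the norm of the integrand space. We show that the weaker, pointwise reading is insufficient for arbitrary bijections, but suffices for the Gaussian-based and univariate bijections.
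\end{abstract}

\begin{IEEEkeywords}
projection filter, moment matching, contraction mapping, numerical quadrature, sparse grids
\end{IEEEkeywords}

\section{Introduction}

A projection filter \cite{brigo} replaces the conditional density of a hidden state by a member of a parametric family. Its automatic implementation \cite{auto} computes the required moments by quadrature, so the nodes have to follow the density. Emzir et al.\ \cite{source} achieve this with a parametric bijection from a hypercube to the state space. The current nodes give approximate moments, and these moments determine the next bijection. Iterations of this kind were used for Gauss--Hermite quadrature by Naylor and Smith \cite{naylor}.

The convergence theorem for this iteration is \cite[Proposition~5]{source}, which we take as the main result of that paper. Its proof passes through the Jacobian of the iteration, the inverse Fisher matrix, and a succession of smaller parameter sets. Its last step has a gap (see Section~\ref{sec:gap}). The bijection has since been used with a Cholesky factor in \cite{update,conjugate}, but we know of no other proof of the theorem. Contraction for large sample sizes is also a familiar way to analyze iterated statistical estimators \cite{dominitz,ebner}.

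In this study, we give a direct proof for arbitrary exponential families, dimensions, and bijections (see Proposition~\ref{prop:main}). Changing the bijection changes the integrand but not its integral. The change in the quadrature sum is therefore itself a quadrature error, and this is the whole argument.

The statement in \cite{source} does not say whether the integrand is differentiable in the parameter in norm or only pointwise. Proposition~\ref{prop:main} uses the first reading, and the theorem is false in this generality under the second (see Proposition~\ref{prop:counter}). For the Gaussian-based bijection, however, the hypotheses exactly as printed suffice under either reading (see Proposition~\ref{prop:gauss}). The pointwise reading also suffices for univariate families (see Proposition~\ref{prop:uni}). The main proof uses none of these three supplements.

Section~\ref{sec:setting} recalls the iteration and the statement to be proved. Section~\ref{sec:main} contains the proof and then treats the two particular bijections. Section~\ref{sec:examples} gives an application and the counterexample, and Section~\ref{sec:end} concludes.

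\section{Approximate Moment Matching}\label{sec:setting}

In this section, we fix the setting of \cite{source}. Let $p=\exp(c^\top\theta-\text{const})$ be the current filtering density on $\R^d$. Let
\[
q_\xi(x)=\exp\bigl(\xi^\top\tilde c(x)-\psi(\xi)\bigr),\qquad \xi\in\Xi\subset\R^n,
\]
be a minimal regular exponential family. Both $c$ and $\tilde c$ are of class $C^2$. We use the following textbook facts \cite[Section~2.2]{kass}.

\begin{thm}\label{thm:exp}
The function $\psi$ is smooth, and its gradient and Hessian are the mean and covariance of $\tilde c$ under $q_\xi$. The map $\xi\mapsto\eta:=\nabla\psi(\xi)$ is a diffeomorphism from $\Xi$ onto an open set.
\end{thm}

We may thus index all objects by either $\xi$ or $\eta$, which is denoted $\hat\xi$ in \cite{source}. Throughout, $\eta$ ranges over a nonempty open set $U$ of such parameters. Let $\D=(-1,1)^d$, and let $\phi_\eta\colon\D\to\R^d$ be diffeomorphisms with
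\begin{equation}\label{eq:jac}
|\det\partial_t\phi_\eta(t)|=\frac{1}{2^d q_\eta(\phi_\eta(t))}.
\end{equation}
For a positive integrable weight $\omega$, the integral $If=\int_\D f\omega\,dt$ is approximated by rules $Q_Nf=\sum_{j=1}^N w_jf(t_j)$ with distinct nodes in $\D$. The weights $w_j$ may be negative. We collect the integrands in the vector
\begin{equation}\label{eq:g}
g_\eta(t)=\bigl(1,\tilde c(x)\bigr)\frac{p(x)}{2^dq_\eta(x)\,\omega(t)},\qquad x=\phi_\eta(t),
\end{equation}
with components numbered $0,\dots,n$. By \eqref{eq:jac} and a change of variables,
\begin{equation}\label{eq:inv}
Ig_\eta=(1,m)\quad\text{for every }\eta,\qquad m:=\E_p[\tilde c].
\end{equation}
The moment-matching iteration is $\eta_{k+1}=F_N(\eta_k)$, where
\begin{equation}\label{eq:F}
F_N(\eta)=R(Q_Ng_\eta),\qquad R(y_0,y)=y/y_0.
\end{equation}

For a normed space $\B$ of $\omega$-integrable functions, the worst-case quadrature error is
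\[
\eps_N=\eps_N(\B)=\sup_{\|f\|\le1}|Q_Nf-If|.
\]
For vector-valued $f$ we set $\|f\|^2=\sum_i\|f_i\|^2$, so that $|Q_Nf-If|\le\eps_N\|f\|$ still holds. The space used in \cite{source} is $\W^r$, $r\ge1$, with norm $\max_{s_1,\dots,s_d\le r}\|\partial^sf\|_\infty$. The proof there quotes the standard fact that $\eps_N(\W^r)\to0$ for sparse grids \cite{gerstner}. Lemma~\ref{lem:holder} below includes a proof of this fact.

The statement of \cite[Proposition~5]{source} is as follows: \emph{if the integrands are bounded in $\W^r$ uniformly on $U$, and continuously differentiable in the parameter, then there is a set on which $F_N$ is a contraction for all large $N$.} The proof there shows that this means a nonempty open set on which the Lipschitz constant is less than one.

We have made explicit two conventions that the original proof also needs. First, the hypotheses include the denominator, component $0$ of \eqref{eq:g}. Second, $\W^r$ is printed there with $s_i<r$. For $r\ge2$ this only shifts the index. For $r=1$ it gives all bounded functions, for which the quoted error bound fails. Proposition~\ref{prop:gauss} dispenses with both conventions.

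\section{Contraction of the Moment-Matching Map}\label{sec:main}

This section contains the proof. We first locate the step that it has to replace.

\subsection{Difficulty with the Original Argument}\label{sec:gap}

After reducing the claim to a bound on the Jacobian of $F_N$, the proof in \cite{source} notes that $F_N\to m$ uniformly and concludes that the Jacobian tends to zero. This inference is invalid at any rate of convergence, as the scalar maps $m+\eps_N\sin(\eta/\eps_N^2)$ show. We apply the error bound to differences instead.

\subsection{Proof of the Contraction Property}

\begin{prop}\label{prop:main}
Suppose that $\eps_N(\B)\to0$ and that $\eta\mapsto g_\eta$ is continuously differentiable, or merely locally Lipschitz, from $U$ to $\B^{n+1}$. Let $K\subset U$ be compact and convex. Then there is a constant $C$ such that, for all large $N$, the map $F_N$ is defined on $K$ and
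\begin{subequations}\label{eq:result}
\begin{align}
|F_N(\eta)-m|&\le C\eps_N,\label{eq:near}\\
|F_N(\eta)-F_N(\eta')|&\le C\eps_N|\eta-\eta'|
\end{align}
\end{subequations}
for all $\eta,\eta'\in K$. In particular, $F_N$ is a contraction on $K$ for all large $N$. If $m$ is interior to $K$, then for all large $N$ the iteration converges from every point of $K$ to the unique fixed point of $F_N$ in $K$.
\end{prop}

\begin{proof}
By compactness, some $L$ bounds both $\|g_\eta\|$ and the Lipschitz constant of $\eta\mapsto g_\eta$ on $K$. By \eqref{eq:inv}, the integral of $g_\eta$ is $(1,m)$ and that of $g_\eta-g_{\eta'}$ is zero. The error bound for these two integrands reads
\begin{subequations}\label{eq:key}
\begin{align}
|Q_Ng_\eta-(1,m)|&\le L\eps_N,\\
|Q_Ng_\eta-Q_Ng_{\eta'}|&\le L\eps_N|\eta-\eta'|.
\end{align}
\end{subequations}
Once $L\eps_N\le1/2$, every $Q_Ng_\eta$ lies in the closed ball of radius $1/2$ about $(1,m)$. There $y_0\ge1/2$, so $R$ is Lipschitz. Applying $R$ gives \eqref{eq:result}. If $m$ is interior to $K$, then \eqref{eq:near} gives $F_N(K)\subset K$ for large $N$, and Banach's fixed-point theorem applies.
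\end{proof}

Taking $\B=\W^r$ proves the theorem of \cite{source}, with differentiability understood in $\W^r$. The conclusion is stronger than the original one: it holds on every closed ball in $U$, it has a rate, and it locates the fixed point. The remaining results concern the pointwise reading, in which $\eta\mapsto g_\eta(t)$ is only assumed to be $C^1$ for each fixed $t$.

\subsection{The Gaussian-Based Bijection}

Here and in Section~\ref{sec:uni}, we use rules of the following standard kinds.

\begin{asm}\label{asm:rules}
The weight is $\omega(t)=\prod_k\omega_1(t_k)$, where $\omega_1(t)$ is $1$ or $(1-t^2)^{-1/2}$. The rules are either univariate Gauss rules or the Smolyak rules
\[
\sum_{j_1+\dots+j_d\le\ell}\ \bigotimes_{k=1}^d\,(P_{j_k}-P_{j_k-1}),\qquad \ell\to\infty.
\]
Here $P_{-1}=0$, and $P_j$, $j\ge0$, is a univariate rule with positive weights that is exact up to degree $2^j$.
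\end{asm}

The Gauss--Chebyshev rules and the Gauss--Patterson levels used in \cite{source} are of these kinds. For $0<\alpha<1$, let $C^\alpha$ be the space of $\alpha$-H\"older functions on $\D$, normed by the supremum plus the H\"older constant. The next lemma is the classical argument from polynomial exactness and a bound on the weights; compare \cite{novak}.

\begin{lem}\label{lem:holder}
Under Assumption~\ref{asm:rules}, $\eps_N(C^\alpha)\to0$. Since $\W^r$ embeds continuously in $C^\alpha$, also $\eps_N(\W^r)\to0$.
\end{lem}

\begin{proof}
Extend $f$ continuously to the closed cube. Its tensor Bernstein polynomial of degree $\nu$ at $t$ equals $\E f(T)$ for a random point $T$ with $\E|T-t|^2\le d/\nu$. It is therefore within $\|f\|(d/\nu)^{\alpha/2}$ of $f(t)$. A rule that is exact up to degree $\nu$ in each variable thus has
\[
\eps_N\le\Bigl(I1+\sum_j|w_j|\Bigr)(d/\nu)^{\alpha/2}.
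\]
For Gauss rules, $\nu=2N-1$ and $\sum_j|w_j|=I1$. For Smolyak rules, $\sum_j|w_j|\le2^d(\ell+1)^dI1$, and we may take $\nu=2^J$ with $J=\lfloor\ell/d\rfloor$. Indeed, on such polynomials the terms with some $j_k>J$ vanish, and the others telescope to $P_J^{\otimes d}$. In both cases the bound tends to zero.
\end{proof}

Now let $q_\eta$ be Gaussian with mean $\mu$ and covariance $\Sigma$, so that $\tilde c$ consists of the $x_i$ and the $x_ix_j$, $i\le j$. The Gaussian-based bijection is
\begin{equation}\label{eq:gauss}
\phi_\eta(t)=\mu+Az,\qquad z=\erf^{-1}(t),\qquad AA^\top=2\Sigma,
\end{equation}
with $\erf^{-1}$ acting coordinatewise. The factor $A=A(\eta)$ may come from an eigendecomposition \cite{source} or a Cholesky decomposition \cite{update}. Condition \eqref{eq:jac} holds because $q_\eta(\phi_\eta)=\pi^{-d/2}e^{-|z|^2}/|\det A|$ and $dz_k/dt_k=\frac{\sqrt\pi}{2}e^{z_k^2}$.

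It is well known that, under this change of variables, tail decay gives smoothness on the cube; see, e.g., \cite{nasdala}. Here the openness of $U$ supplies the decay. We use the standing assumption \cite[Assumption~2]{source} on the filtering density.

\begin{asm}\label{asm:c}
The components of $c$ lie in a finite-dimensional space of smooth functions that is closed under partial differentiation.
\end{asm}

\begin{prop}\label{prop:gauss}
Let Assumptions~\ref{asm:rules} and~\ref{asm:c} hold, with $\phi_\eta$ given by \eqref{eq:gauss}. Suppose that components $1,\dots,n$ of $g_\eta(t)$ are bounded in $t$ for each $\eta\in U$, and $C^1$ in $\eta$ for each $t$. Then the conclusions of Proposition~\ref{prop:main} hold on every compact convex $K\subset U$, with $\eps_N=\eps_N(C^\alpha)$ for some $\alpha=\alpha(K)>0$.
\end{prop}

\begin{proof}
Write $f=(1,\tilde c)p$ and $\rho(z)=(\sqrt\pi/2)^de^{|z|^2}/\omega(\erf z)$, so that
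\begin{equation}\label{eq:ggauss}
g_\eta(t)=|\det A|\,\rho(z)\,f(\mu+Az).
\end{equation}
We record one fact about each factor.

First, $A$ is $C^1$. Where the $j$th coordinate of $\phi_\eta(t)$ is nonzero, its $i$th coordinate is the ratio of the integrands for $x_ix_j$ and $x_j$. Thus $\mu+Az$ is $C^1$ in $\eta$ wherever it is nonzero, and we apply this to $d$ linearly independent vectors $z$.

Second, $\nabla\log\rho(z)=2\beta z+O(1)$, and hence $\log\rho(z)=\beta|z|^2+O(1+|z|)$. Here $\beta=1$ for the constant weight. For the Chebyshev weight $\beta=1/2$, because $1-\erf s=e^{-s^2}(1+O(s^{-2}))/(s\sqrt\pi)$ as $s\to\infty$ gives $\frac{d}{ds}\log(1-\erf^2s)=-2s+O(1)$.

Third, a basis $v$ of the space in Assumption~\ref{asm:c} satisfies $\partial_kv=M_kv$ with constant matrices $M_k$. By Gr\"onwall's inequality along rays, $v$ grows at most exponentially. Hence $f$ and its first two derivatives are $O(e^{\kappa|x|}p(x))$ for some $\kappa$.

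Now fix $\eta_0\in U$. Since $U$ is open, it contains the parameter of the Gaussian $(\mu_0,\Sigma_0/\lambda)$ for some $\lambda>1$. Boundedness of the integrands for $x_1,\dots,x_d$ at that parameter gives
\[
\log p(x)\le-\beta\lambda|A_0^{-1}(x-\mu_0)|^2+O(1+|x|).
\]
For $\eta$ near $\eta_0$, the matrix $A_0^{-1}A$ is close to the identity. Therefore $\rho(z)p(\mu+Az)=O(e^{-2\alpha|z|^2})$ uniformly near $\eta_0$, for some $\alpha\in(0,1)$. By compactness, one $\alpha$ serves on a neighborhood of $K$.

Let $H$ be $g_\eta$ or one of its first $\eta$-derivatives. By \eqref{eq:ggauss} and the three facts, $H$ and $\nabla_zH$ are $O(e^{-\alpha|z|^2})$ uniformly near $K$. Since $1-|t_k|\le e^{-z_k^2}$,
\[
|\partial H/\partial t_k|\le Ce^{(1-\alpha)z_k^2}\le C(1-|t_k|)^{\alpha-1}.
\]
Integrating along coordinate lines bounds $H$ in $C^\alpha$. Integrating $\partial_\eta g_\eta$ along segments then shows that $\eta\mapsto g_\eta$ is locally Lipschitz in the $C^\alpha$ norm near $K$. By Lemma~\ref{lem:holder}, Proposition~\ref{prop:main} applies.
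\end{proof}

\subsection{The Univariate Bijection}\label{sec:uni}

For $d=1$ and a general family, the bijection of \cite{source} is the inverse of $\zeta_\xi(x)=2\int_{-\infty}^xq_\xi-1$. In this case convexity supplies the bound on the parameter derivative.

\begin{prop}\label{prop:uni}
Let $d=1$, let $\phi_\xi=\zeta_\xi^{-1}$, and let Assumption~\ref{asm:rules} hold. If $g_\eta$ is bounded in $\W^1$ uniformly on $U$, then the conclusions of Proposition~\ref{prop:main} hold with $\eps_N$ replaced by a sequence that depends on $K$ and tends to zero.
\end{prop}

\begin{proof}
The function $\zeta$ is jointly $C^1$ with $\partial_x\zeta>0$, so $g$ is jointly $C^1$. The derivative $\partial_\xi\zeta=2\int_{-\infty}^x(\tilde c-\eta)q_\xi$ has norm at most $2(\operatorname{tr}\nabla^2\psi)^{1/2}$.

Put $h(\xi,x)=g_\xi(\zeta_\xi(x))$, and let $Z_-$ and $Z_+$ be the integrals of $e^{\xi^\top\tilde c}$ over $(-\infty,x)$ and $(x,\infty)$. Then $h$ is $(1,\tilde c(x))p(x)e^{-\xi^\top\tilde c(x)}$ multiplied by $(Z_-+Z_+)/2$ for the constant weight, or by $\sqrt{Z_-Z_+}$ for the Chebyshev weight. By H\"older's inequality, both multipliers are log-convex in $\xi$. For fixed $x$, each $h_i$ thus has constant sign and $|h_i|$ is convex in $\xi$. A convex function with values in $[0,M]$ on a ball of radius $\delta$ has gradient at most $M/\delta$ at the center. It follows that $\partial_\xi g=\partial_\xi h-\partial_tg\,\partial_\xi\zeta$, and with it $\partial_\eta g$, is bounded on $K\times\D$.

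The rules are positive and eventually exact on each polynomial, so $Q_N\to I$ weakly as measures on $[-1,1]$. As $I$ has no mass at $\pm1$, the same holds on $\D$. Thus $\delta_{\eta_N}\otimes Q_N\to\delta_\eta\otimes I$ weakly whenever $\eta_N\to\eta$. By compactness of $K$, the quadrature errors of the bounded continuous functions $g$ and $\partial_\eta g$ tend to zero uniformly on $K$. Differentiating \eqref{eq:inv} gives $I\partial_\eta g=0$. Hence \eqref{eq:key} holds with a null sequence in place of $L\eps_N$, and we finish as in Proposition~\ref{prop:main}.
\end{proof}

\section{Examples}\label{sec:examples}

The first example applies the results to polynomial statistics. The second shows why Proposition~\ref{prop:main} cannot use the pointwise reading.

\subsection{Polynomial Natural Statistics}

Let $\log p$ be a polynomial with $\log p(x)/|x|^2\to-\infty$. An instance is the initial density $p\propto\exp(2x^2-x^4)$ of \cite[Section~IV-A]{source}. Use \eqref{eq:gauss} with the Cholesky factor and rules as in Assumption~\ref{asm:rules}. Then \eqref{eq:ggauss} is smooth in $\eta$ and bounded in $t$ for every Gaussian. Proposition~\ref{prop:gauss} therefore applies with $U$ the set of all Gaussian moment parameters, which is convex and contains $m$. From any given initial Gaussian, the iteration converges geometrically for all sufficiently large $N$, and its limit tends to $m$ as $N\to\infty$.

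\subsection{Failure of the Pointwise Reading}

Let $d=2$, $\omega=1$, $p\propto e^{-|x|^4}$, and $\tilde c=|x|^2$, so that $q_\eta\propto e^{-|x|^2/\eta}$. Take $U=(1/4,1)$, which contains $m=1/\sqrt\pi$.

\begin{prop}\label{prop:counter}
Fix $r\ge1$ and any rules with $\eps_N(\W^r)\to0$. There are bijections satisfying \eqref{eq:jac} for which $g_\eta(t)$ is jointly smooth and bounded in $\W^r$ uniformly on $U$, yet along a subsequence the Lipschitz constant of $F_N$ tends to infinity on every nonempty open subset of $U$.
\end{prop}

\begin{proof}
The bijection $\sqrt\eta\,\erf^{-1}$ has the integrand
\[
g^0_\eta(t)=C\eta\,(1,\eta s)\,e^{s-\eta^2s^2},\qquad s=|\erf^{-1}t|^2,
\]
each of whose $t$-derivatives is bounded on $\overline U\times\D$. We perturb it by area-preserving maps that are small in $t$ and oscillate in $\eta$.

Testing on bump functions shows that every nonempty open subset of $\D$ contains a node of nonzero weight for all large $N$. Choose inductively $N_k\uparrow\infty$, such a node $t^k\ne0$ of $Q_{N_k}$, and disjoint closed discs $D_k\subset\D$ centered at $t^k$. We require that $D_k$ lie within $1/k$ of $\partial\D$ and contain no other node of $Q_{N_k}$ and no node of $Q_{N_j}$, $j<k$.

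Let $S_k^\tau$ be the flow of a smooth divergence-free field supported inside $D_k$, along which $s$ has derivative $1$ at $t^k$. The rotated gradient of a suitable bump function is such a field. Choose $a_k>0$ so that the derivatives of $S_k^\tau-\mathrm{id}$ up to order $2r$ are bounded by $1$ for $|\tau|\le a_k$. Given numbers $b_k$, let $S_\eta$ equal $S_k^{\tau_k}$ on $D_k$, with $\tau_k=a_k\sin(b_k\eta)$, and the identity elsewhere.

The discs are locally finite in $\D$, so $\phi_\eta=\sqrt\eta\,\erf^{-1}\circ S_\eta$ is jointly smooth. It satisfies \eqref{eq:jac} because $S_\eta$ preserves area. Its integrand $g_\eta=g^0_\eta\circ S_\eta$ is bounded in $\W^r$ uniformly in $\eta\in\overline U$ and in all flow times $|\tau_k|\le a_k$. Hence $Q_Ng_\eta\to(1,m)$ with the same uniformity.

For large $k$ we can thus write $F_{N_k}(\eta)=\Phi_k(\eta,a_k\sin(b_k\eta))$, where $\Phi_k$ is smooth and determined by $b_1,\dots,b_{k-1}$. By the quotient rule, $\partial_\tau\Phi_k(\eta,0)$ is a nonzero multiple of
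\[
\eta+\bigl(\eta s_k-\Phi_k(\eta,0)\bigr)(1-2\eta^2s_k),\qquad s_k=s(t^k).
\]
Since $s_k\to\infty$ and $\Phi_k\to m$, this is negative on $\overline U$ for all $k\ge k_0$, with $k_0$ independent of the $b_j$. Set $b_k=0$ for $k<k_0$. For $k\ge k_0$, choose successively $b_k\ge k$ with
\[
a_kb_k\min_{\overline U}|\partial_\tau\Phi_k(\cdot,0)|\ge k+\max_{\overline U}|\partial_\eta\Phi_k(\cdot,0)|.
\]
Then $|F_{N_k}'|\ge k$ at every multiple of $\pi/b_k$ in $U$. Every open subinterval contains such a point for all large $k$.
\end{proof}

\section{Conclusions}\label{sec:end}

We have derived the contraction theorem of \cite{source} from the quadrature error bound, applied once to an integrand and once to a difference of integrands. With differentiability read in norm, the proof covers all families, dimensions, and bijections satisfying \eqref{eq:jac}. With differentiability read pointwise, the theorem remains true for the Gaussian-based and univariate bijections and is false for general ones. We have not decided the pointwise version for particular non-Gaussian bijections in dimension $d\ge2$.

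\begin{thebibliography}{99}

\bibitem{brigo} D. Brigo, B. Hanzon, and F. Le Gland, ``Approximate nonlinear filtering by projection on exponential manifolds of densities,'' \emph{Bernoulli}, vol.~5, pp.~495--534, 1999.

\bibitem{auto} M. F. Emzir, Z. Zhao, and S. S\"arkk\"a, ``Multidimensional projection filters via automatic differentiation and sparse-grid integration,'' \emph{Signal Process.}, vol.~204, 108832, 2023.

\bibitem{source} M. F. Emzir, Z. Zhao, L. Cheded, and S. S\"arkk\"a, ``Gaussian-based parametric bijections for automatic projection filters,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~3449--3456, 2024. Our comments and numbering refer to arXiv:2303.17290.

\bibitem{naylor} J. C. Naylor and A. F. M. Smith, ``Applications of a method for the efficient computation of posterior distributions,'' \emph{Appl. Statist.}, vol.~31, pp.~214--225, 1982.

\bibitem{update} M. F. Emzir, ``A Bayesian update method for exponential family projection filters with non-conjugate likelihoods,'' arXiv:2504.16867, 2025.

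\bibitem{conjugate} M. F. Emzir, Z. A. Sawlan, and S. El Ferik, ``Conjugate continuous-discrete projection filter via sparse-grid quadrature,'' \emph{Syst. Sci. Control Eng.}, vol.~14, 2709973, 2026.

\bibitem{dominitz} J. Dominitz and R. P. Sherman, ``Some convergence theory for iterative estimation procedures with an application to semiparametric estimation,'' \emph{Econometric Theory}, vol.~21, pp.~838--863, 2005.

\bibitem{ebner} B. Ebner, A. Fischer, R. E. Gaunt, B. Picker, and Y. Swan, ``Stein's method of moments,'' arXiv:2305.19031, 2023.

\bibitem{kass} R. E. Kass and P. W. Vos, \emph{Geometrical Foundations of Asymptotic Inference}. Wiley, 1997.

\bibitem{gerstner} T. Gerstner and M. Griebel, ``Numerical integration using sparse grids,'' \emph{Numer. Algorithms}, vol.~18, pp.~209--232, 1998.

\bibitem{novak} E. Novak and K. Ritter, ``High dimensional integration of smooth functions over cubes,'' \emph{Numer. Math.}, vol.~75, pp.~79--97, 1996.

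\bibitem{nasdala} R. Nasdala and D. Potts, ``Efficient multivariate approximation on the cube,'' arXiv:1912.03090, 2019.

\end{thebibliography}

\end{document}
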